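# Subspace tomography of boundary channels: optimal parallel testers and a high-precision advantage from adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal E$ be an unknown quantum channel with input dimension $d_1$, output dimension $d_2\ge2$ and Kraus rank $r=d_1/d_2$. We consider learning its restriction to a known $s$-dimensional input subspace, in diamond norm or Choi trace norm, to an error $\varepsilon$ below an absolute constant. The cases $s=1$ and $s=d_1$ are the two Heisenberg-scaling applications of the local test of Chen, Yu and Zhang. With $D=\min\{d_1,sd_2^2\}$, we prove:

- The query complexity of parallel testers is $\Theta(\min\{sD/\varepsilon^2,\ d_1\sqrt{sD}/\varepsilon\})$.
- Arbitrary sequential testers need $\Omega(\min\{sD/\varepsilon^2,\ D\sqrt{sD}/\varepsilon\})$ queries. Two rounds of parallel queries attain this bound when $\varepsilon\le D\sqrt{sD}/d_1^4$.

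In particular, the known bound $O(\min\{d_1^{1.5}/\varepsilon,d_1/\varepsilon^2\})$ for learning $\mathcal E(|0\rangle\langle0|)$ is optimal exactly when $r=O(d_2)$. For a qubit output and $\varepsilon\le d_1^{-4}$, one round needs $\Theta(d_1/\varepsilon)$ queries and two rounds need $\Theta(1/\varepsilon)$.

## 1 Introduction

A quantum device is often used on only a few of its possible inputs. A state-preparation circuit, for example, is meant to be run on $|0\rangle$. An experimenter who wants to characterize this use may still probe the device anywhere. We ask how much this freedom is worth.

Chen, Yu and Zhang [CYZ25] showed that it can improve the dependence on precision. Their local test converts a parallel tester for a Stinespring dilation into one for the channel itself. In the *boundary regime* $rd_2=d_1$, where dilations are unitary, they obtained Heisenberg scaling for two tasks: learning all of $\mathcal E$, and learning the state $\mathcal E(|0\rangle\langle0|)$.

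The first task has since been settled. Its complexity is $\Theta(d_1^2/\varepsilon)$ [CGO+26, HLY26]. Chen and Oufkir [CO26] completed the picture outside the boundary regime and observed that parallel queries are optimal for full tomography at all parameter values.

For the second task, the best upper bound we know of is still that of [CYZ25],

$$O\big(\min\{d_1^{1.5}/\varepsilon,\ d_1/\varepsilon^2\}\big).\tag{1}$$

It rests on a pure-state algorithm of Chen [Che25], who conjectured optimality for $r=1$. Pure states require $\widetilde\Omega(d_1/\varepsilon)$ queries even when inverse queries are allowed [vACGN23]. For amplitude estimation without inverses, the lower bound of Tang and Wright [TW25] was improved to $\Omega(\min\{1/\varepsilon^2,\sqrt{d_1}/\varepsilon\})$ in [ELZ26]. These results do not decide whether (1) is optimal, or whether the restriction to parallel testers costs anything.

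### 1.1 Our results

We treat both tasks together. Throughout, $rd_2=d_1$ and $d_2\ge2$. In *subspace tomography*, an input subspace $S$ of dimension $s$ is given. The tester may query $\mathcal E$ on any input, and must estimate $\mathcal E|_S$ to error $\varepsilon$ with probability at least $2/3$. Define

$$D=\min\{d_1,\ sd_2^2\}.$$

The results below hold for $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, and in both diamond norm and Choi trace norm.

**Theorem 1.1** (Parallel testers, Theorems 3.2 and 4.1 restated). *The parallel query complexity of subspace tomography is*

$$\Theta\Big(\min\Big\{\frac{sD}{\varepsilon^2},\ \frac{d_1\sqrt{sD}}{\varepsilon}\Big\}\Big).$$

This is the limit of any single application of the local test. The Heisenberg term contains the full input dimension even when only a few parameters are wanted. At high precision, a second round removes this dependence.

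**Theorem 1.2** (Sequential testers, Theorems 3.2 and 4.2 restated). *Let $N=D\sqrt{sD}/\varepsilon$. Every sequential tester needs $\Omega(\min\{sD/\varepsilon^2,N\})$ queries. Two rounds of parallel queries, linked only by classical information, solve the task with $O(N+d_1^2\sqrt N)$ queries. Hence the sequential complexity is $\Theta(N)$ whenever $\varepsilon\le D\sqrt{sD}/d_1^4$.*

Both lower bounds hold even with access to a dilation, without its inverse. At high precision, adaptivity therefore saves a factor $\Theta(d_1/D)=\Theta(\max\{1,r/(sd_2)\})$. Taking $s=1$ shows how far (1) can be improved.

**Corollary 1.3** (State-preparation channels). *Consider trace norm tomography of $\mathcal E(|0\rangle\langle0|)$.*

1. *If $r=O(d_2)$, then (1) is optimal among all sequential testers.*
2. *If $r\ge d_2$, the parallel complexity is $\Theta(\min\{d_2^2/\varepsilon^2,\ d_1d_2/\varepsilon\})$.*
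3. *If $r\ge d_2$ and $\varepsilon\le d_2^3/d_1^4$, the sequential complexity is $\Theta(d_2^3/\varepsilon)$.*

For $d_2=2$ and $\varepsilon\le d_1^{-4}$, the gap between one round and two is a factor $\Theta(d_1)$, which is exponential in the number of input qubits.

The proofs compare $n$ queries to a $d$-dimensional unitary with $n+n^2/d^2$ copies of its output. Theorem 3.1 shows that the queries reveal $O(sd+\eta(n+n^2/d^2))$ nats about $s$ columns that vary within distance $\sqrt\eta$, when the other columns are random. Conversely, Lemma A.1 produces $M$ copies of the output on any known input from $O(d\sqrt M)$ parallel queries.

### 1.2 Discussion

Proving a lower bound by dominating all hypotheses with one operator is an established method [HKOT23, CGO+26, CO26]. Our contribution is to build this operator from Hua's Poisson kernel, using the fact that an algorithm without inverse queries depends holomorphically on its oracle. Our hard family, whose perturbation has range orthogonal to that of its center, follows [CGO+26]. Sharing information among independent blocks is the random access code argument of Nayak [Nay99].

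Lemma A.1 extends gate superreplication [CYH15], which works on typical inputs and was transferred to boundary channels in [YNU+25], to an arbitrary known input. It uses Chen's idea of trading conjugate queries for powers of the determinant [Che25]. Localizing first and estimating second is standard in quantum metrology. A different partial learning task, shadow estimation of unitaries, is studied in [HLS+26].

Corollary 1.3 is compatible with the bound of [ELZ26]. Near zero, error $\varepsilon$ in an amplitude corresponds to error $\varepsilon^2$ in a probability.

#### 1.2.1 Open questions

When $D\ll d_1$, we do not determine the sequential complexity in the intermediate range $D\sqrt{sD}/d_1^4\ll\varepsilon\ll\sqrt{s/D}$. At what precision does the dependence on $d_1$ disappear? It would also be interesting to extend Theorem 1.1 to $rd_2>d_1$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $\sqsubseteq$ for the Löwner order. The notation $W\sim\mathbb U_d$ means that $W$ is Haar random. Mutual information $\mathrm I$ and relative entropy $\mathrm{KL}$ are in nats. All implicit constants are absolute.

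### 2.2 Quantum channels

Let $A,B,E$ have dimensions $d_1,d_2,r$. A boundary channel has the form $\mathcal E_U(\rho)=\operatorname{tr}_E(U\rho U^\dagger)$ for a unitary $U:A\to B\otimes E$, called a dilation.

For a map $V=\sum_eV_e\otimes|e\rangle$ from $S$ to $B\otimes E$, define the reshaped matrix

$$V^\sharp=\sum_e|V_e\rangle\!\rangle\langle e|:\ E\to B\otimes S,$$

where $|V_e\rangle\!\rangle$ is the vectorization of $V_e$. If $V=U|_S$, the Choi operator of $\mathcal E_U|_S$ is $V^\sharp V^{\sharp\dagger}$.

The Choi trace distance is $1/s$ times the trace norm distance of Choi operators. It is at most the diamond distance. We therefore prove lower bounds for the former and upper bounds for the latter.

### 2.3 Quantum channel testers

A sequential tester may apply any operations between queries. A parallel tester makes all its queries at once, on a possibly entangled state.

For lower bounds we give the tester a dilation $U$ and defer its measurements. Its final state $|\psi(U)\rangle$ is then a homogeneous polynomial of degree $n$ in the entries of $U$, and so is defined for all matrices. For a parallel tester, we take $|\psi(U)\rangle=(U^{\otimes n}\otimes I)|\psi_0\rangle$.

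The upper bounds use three known results. In the last two, the success probability has been raised by parallel repetition.

**Fact 2.1** (Local test [CYZ25, Theorem 1.1]). *Assign to each channel a set of correct answers. Suppose a parallel tester answers correctly with probability at least $1-\gamma$ from $n$ queries to any dilation. Then some parallel tester does so from $n$ queries to the channel.*

**Fact 2.2** ([MB25]). *A channel with input dimension $s$, output dimension $d_2$ and Kraus rank at most $k$ can be learned to diamond error $\varepsilon$, with probability $0.95$, from $O(ksd_2/\varepsilon^2)$ copies of its Choi state.*

**Fact 2.3** ([HLY26, Theorem 1.1]). *A $d$-dimensional unitary channel can be learned to diamond error $\delta$, with probability $0.95$, from $O(d^2/\delta)$ parallel queries. The estimate is a unitary $\widehat U$, so $\|e^{i\theta}U-\widehat U\|\le\delta$ for some $\theta$.*

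### 2.4 The Poisson kernel of the unitary group

For a $d\times d$ matrix $Y$ with $\|Y\|<1$, let $P_Y$ be the measure on $\mathbb U_d$ with Haar density

$$W\longmapsto\frac{\det(I-Y^\dagger Y)^d}{|\det(I-Y^\dagger W)|^{2d}}.$$

**Fact 2.4** ([Hua63]). *$P_Y$ is a probability measure. If $h$ is the real part of a function holomorphic near the closed unit ball of matrices, then $\int h\,dP_Y=h(Y)$. For $0<t<1$, $P_{tI}$ is the law of $(W+tI)(I+tW)^{-1}$ with $W\sim\mathbb U_d$.*

**Fact 2.5** (see [MM13]). *The number of eigenvalues of $W\sim\mathbb U_d$ in an arc of length $2\theta$ is distributed as a sum of independent Bernoulli variables with total mean $d\theta/\pi$.*

## 3 Information in forward queries

Let $2s\le d\le d_1$, and identify both the input and the output space of the oracle with $\mathbb C^d\oplus\mathbb C^{d_1-d}$. Let $\iota:\mathbb C^s\to\mathbb C^d$ be the inclusion of the first $s$ coordinates.

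For an isometry $V:\mathbb C^s\to\mathbb C^d$, choose $U_V\in\mathbb U_d$ with $U_V\iota=V$. A *random completion* of $V$ is

$$U_V(I_s\oplus W)\ \oplus\ zI_{d_1-d},\qquad W\sim\mathbb U_{d-s},\quad z\sim\mathbb U_1.$$

Its law does not depend on the choice of $U_V$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Fix a sequential tester with $n\ge1$ queries, and let $\rho_V$ be its final state averaged over random completions of $V$. For every isometry $V_0$ there is a state $\sigma$ such that, for all isometries $V$,*

$$\rho_V\sqsubseteq\exp\Big(C_0\Big[sd+\|V-V_0\|^2\Big(n+\frac{n^2}{d^2}\Big)\Big]\Big)\,\sigma .$$

### 3.1 Lower bounds for subspace tomography

**Theorem 3.2.** *For $\varepsilon\le\varepsilon_0$, subspace tomography in Choi trace norm needs $\Omega(\min\{sD/\varepsilon^2,D\sqrt{sD}/\varepsilon\})$ sequential queries and $\Omega(\min\{sD/\varepsilon^2,d_1\sqrt{sD}/\varepsilon\})$ parallel queries, even with access to a dilation.*

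*Proof.* **Dimensions.** Let $b$, $r_0$ and $s_0$ be the largest powers of two not exceeding $d_2/2$, $r$ and $\min\{s,br_0\}$, respectively. Put $k=\min\{r_0,s_0b\}$ and $m=bk$. Then

$$br_0\ge d_1/8,\qquad s_0\ge s/8,\qquad m\ge D/128,\qquad s_0\le m,\qquad k\le s_0b.$$

Fix $S_0\subseteq S$ of dimension $s_0$. Compressing the estimated Choi operator gives an estimate of $\mathcal E|_{S_0}$ with error at most $8\varepsilon$.

Fix an integer $1\le J\le r_0/k$, with $J=1$ unless the tester is parallel. Choose orthogonal subspaces $B_0,B_1\subseteq B$ of dimension $b$, and orthogonal subspaces $E_1,\dots,E_J\subseteq E$ of dimension $k$.

**The center.** There is an isometry $V_0:S_0\to B_0\otimes E_1$ with

$$V_0^{\sharp\dagger}V_0^\sharp=(s_0/k)\,I_{E_1}.\tag{2}$$

If $s_0\ge k$, write $S_0=\mathbb C^{s_0/k}\otimes E_1$ and embed the first factor in $B_0$. Otherwise write $E_1=\mathbb C^{k/s_0}\otimes S_0$, and append a maximally entangled state of Schmidt rank $k/s_0\le b$ between $B_0$ and the first factor.

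**The hard family.** Let $\mathcal N$ and $c$ be given by Lemma 3.3 below, with $K=3C_0+3$. Let $x=(X_1,\dots,X_J)$ be uniform in $\mathcal N^J$, and regard $X_j$ as an isometry $S_0\to B_1\otimes E_j$. Put $\kappa=(24/c)^2$ and $\eta=\kappa J\varepsilon^2$, and assume $\eta\le1/2$. Define

$$V_x=\sqrt{1-\eta}\,V_0+\sqrt{\eta/J}\,\sum_{j=1}^JX_j.$$

The summands have orthogonal ranges. Hence $V_x$ is an isometry and $\|V_x-V_0\|^2\le2\eta$.

The oracle is a random completion of $V_x$ with $d=2Jm$. On the output side, $\mathbb C^d$ is $(B_0\oplus B_1)\otimes\bigoplus_jE_j$. On the input side, it is any fixed subspace containing $S_0$.

Since $V_0^\sharp$ is supported on $E_1$, the $(B_1,B_0)$ block of the Choi operator $V_x^\sharp V_x^{\sharp\dagger}$ equals

$$\sqrt{\eta(1-\eta)/J}\;X_1^\sharp V_0^{\sharp\dagger}.$$

By (2), two channels with $X_1\ne X_1'$ have Choi trace distance on $S_0$ at least

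$$\frac1{s_0}\sqrt{\frac{\eta}{2J}}\sqrt{\frac{s_0}{k}}\,\|X_1^\sharp-X_1'^\sharp\|_1\ge c\sqrt{\frac{\eta}{2J}}>16\varepsilon.$$

So the tester identifies $X_1$ with probability at least $2/3$. Let $Q$ be its final quantum register. Fano's inequality and data processing give

$$\mathrm I(X_1:Q)\ge\tfrac23\ln|\mathcal N|-\ln2\ge(2C_0+1)s_0m.\tag{3}$$

**A parallel tester learns every block.** Let $R_j$ be the unitary on $B\otimes E$ that exchanges $B_1\otimes E_1$ with $B_1\otimes E_j$ and fixes their complement. Let $x'$ be $x$ with entries $1$ and $j$ exchanged. Left multiplication by $R_j$ turns a random completion of $V_x$ into one of $V_{x'}$. For a parallel tester this implies

$$\rho_{V_{x'}}=(R_j^{\otimes n}\otimes I)\,\rho_{V_x}\,(R_j^{\otimes n}\otimes I)^\dagger .$$

Thus $\mathrm I(X_j:Q)=\mathrm I(X_1:Q)$ for all $j$. The $X_j$ are independent, so the chain rule and strong subadditivity yield

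$$\mathrm I(x:Q)\ge J\cdot\mathrm I(X_1:Q).\tag{4}$$

For $J=1$, this holds trivially for every tester.

**Conclusion.** For any state $\sigma$ we have $\mathrm I(x:Q)\le\mathbb E_x\mathrm{KL}(\rho_{V_x}\|\sigma)$. Also, $\rho\sqsubseteq e^a\sigma$ implies $\mathrm{KL}(\rho\|\sigma)\le a$. Theorem 3.1 therefore gives

$$\mathrm I(x:Q)\le 2C_0Js_0m+2C_0\kappa J\varepsilon^2(n+n^2/d^2).$$

Combining this with (3) and (4) shows that $n+n^2/d^2=\Omega(sD/\varepsilon^2)$. Hence

$$n=\Omega\big(\min\{sD/\varepsilon^2,\ Jm\sqrt{sD}/\varepsilon\}\big).\tag{5}$$

Take $\varepsilon_0=(2\kappa)^{-1/2}$, so that $J=1$ is admissible. This proves the sequential bound.

For a parallel tester, take $J=\min\{r_0/k,\lfloor1/(2\kappa\varepsilon^2)\rfloor\}$. If $J=r_0/k$, then $Jm\ge d_1/8$ and (5) is the claim. Otherwise $Jm=\Omega(D/\varepsilon^2)$. Since $D\ge s$, the right side of (5) is then $\Omega(sD/\varepsilon^2)$, which also gives the claim. ∎

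It remains to supply the packing.

**Lemma 3.3.** *For every $K>0$ there is $c\in(0,1)$ with the following property. If $s\le m=bk$ and $k\le sb$, there is a set $\mathcal N$ of isometries $\mathbb C^s\to\mathbb C^b\otimes\mathbb C^k$ such that $\ln|\mathcal N|\ge Ksm$ and $\|X^\sharp-X'^\sharp\|_1\ge c\sqrt{sk}$ for all distinct $X,X'\in\mathcal N$.*

*Proof.* Let $G$ be an $m\times s$ standard complex Gaussian matrix. In the polar decomposition $G=X|G|$, the factors are independent and $X$ is a Haar random isometry. By unitary invariance, $\mathbb E|G|=\alpha I$ for a scalar $\alpha$.

We have $\mathbb E\operatorname{tr}|G|^2=ms$ and $\mathbb E\operatorname{tr}|G|^4=ms(m+s)$. Hölder's inequality gives $\alpha\ge m/\sqrt{m+s}\ge\sqrt{m/2}$. Since $\mathbb E[G\mid X]=\alpha X$ and $G^\sharp$ is an $sb\times k$ Gaussian matrix,

$$\mathbb E\|X^\sharp\|\le\alpha^{-1}\mathbb E\|G^\sharp\|=O(\sqrt{sb/m})=O(\sqrt{s/k}).$$

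So for an absolute constant $C_1$, the set $\mathcal G=\{X:\|X^\sharp\|\le C_1\sqrt{s/k}\}$ has measure at least $1/2$.

Next fix $X'$ and a small $\xi>0$. If $\|X-X'\|_2\le\xi\sqrt s$, then at least $\lceil s/2\rceil$ columns of $X$ are within $\sqrt2\xi$ of the corresponding columns of $X'$. Reveal any given $\lceil s/2\rceil$ columns one at a time. Each is conditionally uniform on a unit sphere of real dimension at least $2m-s\ge m$, so it is this close with probability at most $O(\xi)^m$. A union bound over sets of columns gives

$$\Pr[\|X-X'\|_2\le\xi\sqrt s]\le(C_2\xi)^{sm/2}$$

for an absolute constant $C_2$.

Let $\mathcal N$ be a maximal $\xi\sqrt s$-separated subset of $\mathcal G$ in Frobenius norm. Then $|\mathcal N|\ge\frac12(C_2\xi)^{-sm/2}$, which is at least $e^{Ksm}$ for a suitable $\xi=\xi(K)$. Finally,

$$\|X^\sharp-X'^\sharp\|_1\ge\frac{\|X-X'\|_2^2}{\|X^\sharp-X'^\sharp\|}\ge\frac{\xi^2}{2C_1}\sqrt{sk}.\qquad∎$$

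### 3.2 Construction of the dominating state

Put $\tau=\min\{1/2,sd/n\}$ and $t=1-\tau$. Let $Z\sim P_{tI}$ on $\mathbb U_d$, and let $\nu_V$ be the law of the isometry $U_VZ\iota$. It does not depend on the choice of $U_V$, because $P_{tI}$ is invariant under conjugation. Define the random $s\times s$ matrix

$$\Gamma=\iota^\dagger(I-tZ)^\dagger(I-tZ)\iota .$$

*Proof of Theorem 3.1.* We take

$$\sigma=\mathbb E_{Y\sim\nu_{V_0}}\,\rho_Y.$$

Fix a vector $\chi$ and put $p(Y)=\langle\chi|\rho_Y|\chi\rangle$. We may assume $p(V)>0$. Lemma 3.4, the bound $\ln(1/t)\le2\tau$ and the Gibbs variational inequality give

$$\ln p(V)\le4sd+\mathbb E_{Y\sim\nu_V}\ln p(Y)\le4sd+\mathrm{KL}(\nu_V\|\nu_{V_0})+\ln\langle\chi|\sigma|\chi\rangle .$$

By Lemmas 3.5 and 3.6,

$$\mathrm{KL}(\nu_V\|\nu_{V_0})\le3sd+\|V-V_0\|^2\cdot O\Big(\frac{sd}{\tau}+\frac{s^2}{\tau^2}\Big).$$

Our choice of $\tau$ makes the last factor $O(sd+n+n^2/d^2)$. Since $\|V-V_0\|\le2$ and $\chi$ is arbitrary, the theorem follows. ∎

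The first lemma is the only step that uses the query model.

**Lemma 3.4.** $\ \ln p(V)\le2n\ln(1/t)+\mathbb E_{Y\sim\nu_V}\ln p(Y)$.

*Proof.* For an arbitrary $d\times d$ matrix $X$, define

$$f(X)=\mathbb E_{W,z}\big|\langle\chi|\psi(X(I_s\oplus W)\oplus zI)\rangle\big|^2 .$$

If $X$ is unitary, then $f(X)=p(X\iota)$. The part of $\psi$ of degree $j$ in $X$ carries the factor $z^{n-j}$, so averaging over $z$ removes cross terms between degrees. Consequently $f(tX)\ge t^{2n}f(X)$.

The function $f$ is the squared norm of a Hilbert-space-valued polynomial. Hence $\ln f$ is subharmonic along holomorphic discs. For $T\in\mathbb U_d$, the disc

$$\zeta\longmapsto U_V(\zeta T+tI)(I+t\zeta T)^{-1},\qquad|\zeta|\le1,$$

has center $tU_V$ and is unitary on $|\zeta|=1$. Apply the sub-mean inequality on this disc and average over $T\sim\mathbb U_d$. By Fact 2.4,

$$\ln\big(t^{2n}p(V)\big)\le\ln f(tU_V)\le\mathbb E\ln f(U_VZ)=\mathbb E_{Y\sim\nu_V}\ln p(Y).\qquad∎$$

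Next we compare the smoothed distributions.

**Lemma 3.5.** $\ \mathrm{KL}(\nu_V\|\nu_{V_0})\le3sd+2d\,\|V-V_0\|^2\,\mathbb E\operatorname{tr}\Gamma^{-1}$.

*Proof.* Put $\Gamma_V(Y)=(V-tY)^\dagger(V-tY)$. We first show that the density of $\nu_V$ with respect to Haar measure on isometries is

$$(1-t^2)^{s^2}\,\frac{|\det(I-tV^\dagger Y)|^{2s}}{\det\Gamma_V(Y)^{\,d+s}}\,R_V(Y),\qquad1\le R_V(Y)\le4^{s(d-s)}.\tag{6}$$

By invariance we may take $V=\iota$. The density is then

$$(1-t^2)^{d^2}\,\mathbb E_{W\sim\mathbb U_{d-s}}\big|\det(I-tU_Y(I_s\oplus W))\big|^{-2d}.\tag{7}$$

Write $U_Y$ in blocks $U_{ij}$, with $U_{11}=\iota^\dagger Y$. Set

$$G=t(I-tU_{11})^{-1}U_{12},\qquad\Theta=tU_{22}+tU_{21}G.$$

By the Schur complement formula, the determinant in (7) equals $\det(I-tU_{11})\det(I-\Theta W)$.

We also have $tU_Y\binom GI=\binom G\Theta$. Taking Gram matrices of both sides gives

$$I-\Theta^\dagger\Theta=(1-t^2)(I+G^\dagger G).$$

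In particular $\|\Theta\|<1$. Using $\det(I+G^\dagger G)=\det(I+GG^\dagger)$ and $U_{11}U_{11}^\dagger+U_{12}U_{12}^\dagger=I$, we obtain

$$\Delta:=\det(I-\Theta^\dagger\Theta)=(1-t^2)^{d-s}\,\frac{\det\Gamma_\iota(Y)}{|\det(I-tU_{11})|^2}.\tag{8}$$

By the definition of the Poisson kernel in dimension $d-s$,

$$\mathbb E_{W\sim\mathbb U_{d-s}}|\det(I-\Theta W)|^{-2d}=\Delta^{-(d-s)}\,\mathbb E_{W\sim P_{\Theta^\dagger}}|\det(I-\Theta W)|^{-2s}.$$

By Fact 2.4, the mean of $\ln|\det(I-\Theta W)|$ under $P_{\Theta^\dagger}$ is $\ln\Delta$. Jensen's inequality therefore bounds the last expectation below by $\Delta^{-2s}$.

For an upper bound, let $a_i$ be the singular values of $\Theta$. The power series of the logarithm and the bound $|\operatorname{tr}(\Theta W)^j|\le\sum_ia_i^j$ give

$$|\det(I-\Theta W)|\ge\prod_i(1-a_i)\ge2^{-(d-s)}\Delta .$$

So the same expectation is at most $4^{s(d-s)}\Delta^{-2s}$. Substituting these bounds and (8) into (7) proves (6).

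Now let $Y=U_VZ\iota$, and average the logarithm of the ratio of the densities (6) for $V$ and $V_0$. There are three contributions.

- The factors $R$ contribute at most $sd\ln4$.
- The numerators contribute at most $0$. Indeed, Fact 2.4 gives
$$\mathbb E\ln|\det(I-tV_0^\dagger Y)|=\ln|\det(I-t^2V_0^\dagger V)|\ge s\ln(1-t^2),$$
with equality if $V_0$ is replaced by $V$.
- For the denominators, $\Gamma_V(Y)=\Gamma$ and $\Gamma_{V_0}(Y)\sqsubseteq2\Gamma+2\|V-V_0\|^2I$. They contribute at most
$$(d+s)\big(s\ln2+\|V-V_0\|^2\,\mathbb E\operatorname{tr}\Gamma^{-1}\big).$$

Adding these and using $s\le d/2$ completes the proof. ∎

The last lemma produces the two scalings in Theorem 3.1.

**Lemma 3.6.** $\ \mathbb E\operatorname{tr}\Gamma^{-1}=O\big(s/\tau+s^2/(\tau^2d)\big)$.

*Proof.* By Fact 2.4, $I-tZ=(1-t^2)(I+tW)^{-1}$ with $W\sim\mathbb U_d$. Let $\ell=\max\{2s,\lceil\tau d\rceil\}\le d$.

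Let $\Pi$ be the spectral projector of $W$ for the $\ell$ eigenvalues nearest to $-1$, and let $\theta$ be their largest angular distance from $-1$. For each such eigenvalue $w$ we have $|1+tw|^2\le\tau^2+\theta^2$. Since $1-t^2\ge\tau$,

$$\Gamma\sqsupseteq\frac{\tau^2}{\tau^2+\theta^2}\,\iota^\dagger\Pi\iota .$$

Fact 2.5 and the Chernoff bound give $\Pr[\theta>u]\le e^{-du/(8\pi)}$ for $u\ge2\pi\ell/d$. Hence $\tau^2+\mathbb E\theta^2=O(\ell^2/d^2)$.

The projector $\Pi$ is uniformly random of rank $\ell$ and is independent of $\theta$. Thus $\iota^\dagger\Pi\iota$ has the law of $(M_1+M_2)^{-1/2}M_1(M_1+M_2)^{-1/2}$. Here $M_1,M_2$ are independent $s\times s$ complex Wishart matrices with $\ell$ and $d-\ell$ degrees of freedom. Since $\mathbb EM_1^{-1}=I/(\ell-s)$,

$$\mathbb E\operatorname{tr}(\iota^\dagger\Pi\iota)^{-1}=s+\mathbb E\operatorname{tr}(M_1^{-1}M_2)=\frac{s(d-s)}{\ell-s}\le\frac{2sd}{\ell}.$$

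Therefore $\mathbb E\operatorname{tr}\Gamma^{-1}=O(s\ell/(\tau^2d))$, and $\ell\le2s+\tau d$ gives the claim. ∎

## 4 Testers for subspace tomography

### 4.1 One round

**Theorem 4.1.** *For $\varepsilon\in(0,1)$, a parallel tester learns $\mathcal E|_S$ to diamond error $\varepsilon$, with probability at least $0.9$, using $O(\min\{sD/\varepsilon^2,d_1\sqrt{sD}/\varepsilon\})$ queries.*

*Proof.* The channel $\mathcal E|_S$ has Kraus rank at most $\min\{r,sd_2\}=D/d_2$. By Fact 2.2, $M=O(sD/\varepsilon^2)$ copies of its Choi state suffice. Preparing them directly gives the first bound.

For the second bound, suppose we can query a dilation. Apply Lemma A.1 to the maximally entangled state between $S$ and a reference, and discard the environments. This produces the $M$ copies to trace norm error $e^{-4d_1}\le e^{-8}$, using $O(d_1\sqrt M)$ parallel queries. Fact 2.1 converts the resulting tester into one that queries $\mathcal E$. ∎

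### 4.2 Two rounds

The first round finds a $D$-dimensional subspace containing $S$ on which $\mathcal E$ is almost a boundary channel. An error $\delta$ in locating this subspace changes the restricted channel from a boundary channel by only $O(\delta^2)$.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$ and $N=D\sqrt{sD}/\varepsilon$. Two rounds of parallel queries, linked only by classical information, learn $\mathcal E|_S$ to diamond error $\varepsilon$ with probability at least $2/3$, using $O(N+d_1^2\sqrt N)$ queries.*

*Proof.* Consider the tester of Theorem 4.1 for input dimension $D$, output dimension $d_2$, subspace dimension $s$ and error $\varepsilon/2$. It uses $n_2=O(N)$ queries, and we may assume $n_2\ge1/\varepsilon$. Put $\delta=(30n_2)^{-1/2}$.

**Round 1.** Call a unitary $\widehat U$ correct if $\|U-\widehat U\|\le\delta$ for some dilation $U$ of $\mathcal E$. By Facts 2.3 and 2.1, $O(d_1^2/\delta)=O(d_1^2\sqrt N)$ parallel queries to $\mathcal E$ produce a correct $\widehat U$ with probability $0.95$.

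Each vector in $B\otimes E$ has Schmidt rank at most $d_2$. So we can choose $F\subseteq E$ of dimension $\min\{r,sd_2\}$ with $\widehat US\subseteq B\otimes F$. The known subspace

$$K=\widehat U^\dagger(B\otimes F)$$

contains $S$ and has dimension $D$.

**Round 2.** Run the $n_2$-query tester on $\mathcal E|_K$ and return its answer.

**Analysis.** Suppose $\widehat U$ is correct, with dilation $U$. Let $T=U|_K$, and let $P$ be the projector onto $B\otimes F$. Then $\|(I-P)T\|\le\delta$. The polar factor $W:K\to B\otimes F$ of $PT$ is therefore a unitary with

$$\|PT-W\|\le1-\sqrt{1-\delta^2}\le\delta^2.$$

Because $P$ acts only on $E$, the partial trace removes the cross terms:

$$\mathcal E|_K(\rho)=\operatorname{tr}_E\big(PT\rho T^\dagger P\big)+\operatorname{tr}_E\big((I-P)T\rho T^\dagger(I-P)\big).$$

The first map is within diamond distance $2\delta^2$ of the boundary channel $\mathcal E_W$. The second has diamond norm at most $\delta^2$. Hence

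$$\|\mathcal E|_K-\mathcal E_W\|_\diamond\le3\delta^2=\frac1{10n_2}.$$

Replacing $\mathcal E_W$ by $\mathcal E|_K$ in all $n_2$ queries changes the answer distribution by at most $0.05$ in total variation. So, with overall probability at least $0.8$, the answer is within $\varepsilon/2$ of $\mathcal E_W|_S$. That channel is within $\varepsilon/10$ of $\mathcal E|_S$. ∎

If $\varepsilon\le D\sqrt{sD}/d_1^4$, then $d_1^2\sqrt N\le N\le sD/\varepsilon^2$. Theorems 3.2 and 4.2 then match, which completes the proof of Theorem 1.2.

## Appendix A. Replication on a known input

**Lemma A.1.** *Let $d\ge2$ and $M\ge1$, and let $|\phi\rangle$ be a known pure state of $\mathbb C^d$ and a reference. From at most $23d\lceil\sqrt M\rceil$ parallel queries to an unknown $U\in\mathbb U_d$, one can prepare $((U\otimes I)|\phi\rangle)^{\otimes M}$ to trace norm error $e^{-4d}$.*

*Proof.* Put $q=\lceil\sqrt M\rceil$. Extra copies can be discarded, so assume $M=q^2$. If $q\le d$, make $M\le dq$ queries directly.

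Otherwise put $M'=M-dq>0$, and consider

$$|\Psi\rangle=|\phi\rangle^{\otimes M}|\bar\phi\rangle^{\otimes M'},\qquad\pi(X)=X^{\otimes M}\otimes\big((X^{-1})^{\mathrm T}\big)^{\otimes M'}.$$

The representation $\pi$ of $\mathrm{GL}_d$ acts trivially on the references. It suffices to prepare $\pi(U)|\Psi\rangle$.

The irreducible components of $\pi$ have integer highest weights $\lambda_1\ge\dots\ge\lambda_d$ with sum $dq$. Let $w_\lambda$ be the squared norm of the $\lambda$-isotypic part of $\Psi$. We show that very negative $\lambda_d$ has small weight.

Let $e^{-a}=M'/M$, so that $a\ge d/q$. For a unit vector $u$, put $X_u=I+(e^{-a}-1)|u\rangle\langle u|$ and $\beta=\langle\phi|(|u\rangle\langle u|\otimes I)|\phi\rangle\in[0,1]$. Then

$$\langle\Psi|\pi(X_u)|\Psi\rangle=\Big(1-\frac{dq\beta}{M}\Big)^M\Big(1+\frac{dq\beta}{M'}\Big)^{M'}\le1.$$

Averaging over $u$ and applying Schur's lemma gives $\sum_\lambda w_\lambda c_\lambda\le1$, where $c_\lambda$ is the normalized character of $\lambda$ at $X_u$.

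The Weyl character formula and the Harish-Chandra–Itzykson–Zuber integral give

$$c_\lambda=\Big(\frac{a}{1-e^{-a}}\Big)^{d-1}\,\mathbb E_y\exp\Big(-a\sum_iy_i(\lambda_i+d-i)\Big),$$

where $y$ is uniform on the probability simplex. The prefactor is at least $1$.

The event $y_d\ge1/2$ has probability $2^{1-d}$. Conditioned on it, $y$ is the midpoint of the last vertex and a uniform point of the simplex. The numbers $\lambda_i+d-i$ have average $q+(d-1)/2\le2q$. Jensen's inequality thus gives

$$c_\lambda\ge2^{1-d}\,e^{-a(\lambda_d+2q)/2}.$$

With $L=22q$, it follows that

$$\sum_{\lambda:\ \lambda_d<-L}w_\lambda\le2^{d}e^{-10aq}\le e^{-9d}.$$

Let $\Psi'$ be the normalized projection of $\Psi$ onto the components with $\lambda_d\ge-L$. On these components, $\det(U)^L\pi(U)$ is a polynomial representation of degree $n=dq+dL=23dq$. By Schur–Weyl duality, a fixed isometry $T$ intertwines it with $U^{\otimes n}\otimes I$, for a large enough ancilla.

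Prepare $T\Psi'$, make the $n$ queries, and undo $T$. Up to a global phase, the result is $\pi(U)\Psi'$. Its trace norm distance from $\pi(U)\Psi$ is at most $2e^{-9d/2}\le e^{-4d}$. Discarding the last $M'$ systems completes the preparation. ∎
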